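\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}{\par\noindent\textsc{Proof.} }{\hspace*{\fill}$\Box$\par\vspace{1ex}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ID}{\mathit{ID}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{When Does the Exact Expression for Information Distance Hold in Polynomial Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information distance of a multiset of $n$ strings is at most the largest of its $n$ conditional complexities plus $\log n+O(1)$. We determine when this remains true for polynomial-time programs, for strings of equal length and with polynomial slowdown allowed. Under the standard hardness hypothesis of derandomization, the following are equivalent: the bound holds for pairs with logarithmic error; it holds for all multisets with the optimal error $\log n+O(1)$, and the program can be found in polynomial time; a gap version of conditional time-bounded Kolmogorov complexity can be computed in probabilistic polynomial time. If all machines share a random tape, the equivalence needs no hypothesis. With such a tape, the bound with logarithmic error holds on average for all samplable distributions if and only if infinitely-often one-way functions do not exist. Relative to a random oracle, the time-bounded distance can be nearly the sum of the $n$ conditional complexities.

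{\em Index Terms}---Information distance, multiset, time-bounded Kolmogorov complexity, compression, meta-complexity, one-way functions.
\end{abstract}

\section{Introduction}

Two objects are close if one short program turns each into the other. The conversion theorem \cite{BGLVZ} says that the length of such a program need only be the maximum of the two conditional Kolmogorov complexities, rather than their sum. Methods of clustering by compression \cite{Li04,CV05} start from this maximum and replace Kolmogorov complexity by the output length of a fast compressor. But the program supplied by the conversion theorem runs all short programs on all inputs and labels the edges of the resulting graph. It is slow even when both one-way programs are fast. We ask whether two fast programs, or $n$ of them, can always be merged into one fast program that is hardly longer than the longest.

Strings are binary and logarithms have base 2. Throughout, $X$ is a multiset of $n\ge2$ strings of a common length $m$. We identify it with the concatenation of its members in lexicographic order, a string of length $N=nm$. A {\em pair} is a multiset with $n=2$. The {\em size} $|G|$ of a circuit $G$ is the length of its description. It is at least 2 and at least the number of inputs and outputs. Matrices are over $GF(2)$.

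Our machines have a program, an auxiliary input, and a sequential read-only tape holding an infinite binary sequence $\rho$. The ordinary model is the case of the {\em blank tape} $\rho=00\ldots$. Fix a machine $U$ that simulates every such machine with polynomial slowdown, at the cost of a constant prefix to the program \cite{LV}. Let $C^t_\rho(x|y)$ be the least length of a program with which $U$ computes $x$ from $y$ within $t$ steps. Define
\begin{align*}
E^t_\rho(X)&=\max_{x\in X}C^t_\rho(X|x,n),\\
\ID^t_\rho(X)&=\min\{|c|: U_\rho(c,\langle x,n\rangle)=X\text{ within $t$ steps for all }x\in X\},
\end{align*}
where $\min\varnothing=\infty$. Clearly $E^t_\rho(X)\le\ID^t_\rho(X)$. We omit $\rho$ when the tape is blank and omit $t$ when time is unbounded. A polynomial $p$ in the superscript means time $p(N)$ for a multiset, and time $p(m)$ in $C^p(x|y)$ with $x,y\in\bits^m$.

The {\em hardness hypothesis} is the usual assumption of derandomization \cite{IW}: some language decidable in time $2^{O(m)}$ requires circuits of size $2^{\Omega(m)}$ at all large input lengths $m$.

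\subsection{Related Work}

The conversion theorem for pairs, with logarithmic error, is due to Bennett, G\'acs, Li, Vit\'anyi and Zurek \cite{BGLVZ}. It was extended to many strings in \cite{LZLM,Vi11}. Our starting point is Vit\'anyi's exact expression \cite{Vi17},
\begin{equation}\label{eq.vit}
\ID(X)\le E(X)+\log n+O(1),
\end{equation}
in which he showed that the term $\log n$ is necessary. Bauwens \cite{Ba} studied the precision of the prefix version. These results place no bound on time. In the related coding theorems of Bauwens and Zimand \cite{BZ} the encoder is fast but the decoder is not.

The corresponding question for symmetry of information has a long history \cite{LW}. Hirahara \cite{Hi} derived time-bounded symmetry of information from algorithms for time-bounded complexity. Its average-case failure characterizes one-way functions \cite{HILNO}. The closest result to ours is that of Kabanets and Kolokolova \cite{KK}. They show that a time-bounded chain rule for an unbounded number of strings, with sublinear error, is equivalent to the hardness hypothesis together with a polynomial-time algorithm for conditional time-bounded complexity with sublinear gap. Related correspondences for Levin-type complexities appear in \cite{HMO,GHLLO}. Approximating conditional time-bounded complexity is NP-hard under a cryptographic assumption \cite{HIR}. We know of no earlier characterization of the time-bounded conversion theorem.

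Several of our tools are borrowed. Hash values serve as programs in \cite{Mu}, and hashing is derandomized for compression in \cite{VZ}. Claim~\ref{c.list} is a high-probability form of the reconstruction argument used in \cite{Hi}. Claim~\ref{c.avoid} solves, under our assumptions, a case of the avoidance problem of \cite{LORS}. Claim~\ref{c.color} uses Beck's shattering method \cite{Be} with limited independence, as in \cite{ARVX}. The conflict between efficient compression and pseudorandomness goes back to \cite{GS}, and the use of inverters in Section~\ref{s.owf} follows \cite{HILNO}.

\subsection{Results}

Theorem~\ref{t.main} shows that the polynomial-time form of \eqref{eq.vit} holds if and only if conditional time-bounded complexity can be approximated in probabilistic polynomial time. It is proved for the blank tape under the hardness hypothesis, and for almost every tape with no hypothesis. In both settings, the mere existence of fast conversion programs for pairs, with logarithmic error, yields an algorithm that finds fast conversion programs for all multisets, with error $\log n+O(1)$. In particular, $\mathrm{P}=\mathrm{NP}$ implies the exact expression in polynomial time. We do not prove the converse of this last implication, and we do not know whether the hardness hypothesis can be dropped for the blank tape.

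Section~\ref{s.owf} gives reasons to expect that these statements are false. With a random tape, the average-case conversion theorem with logarithmic error holds exactly when infinitely-often one-way functions do not exist. If pseudorandom generators of nearly optimal exponential security exist, the distance of a pair can be nearly twice the maximum. Relative to a random oracle, the distance of $n$ strings can be nearly $n$ times the maximum.

\section{The Exact Expression in Polynomial Time}

\begin{theorem}\label{t.main}
Consider the following statements, in which implied constants may depend on $p$ and $\rho$ but not on the strings or on $n$.
\begin{itemize}
\item[(i)] For every polynomial $p$ there is a polynomial $q$ such that all pairs $X$ satisfy
\[\ID^q_\rho(X)\le E^p_\rho(X)+O(\log N).\]
\item[(ii)] For every polynomial $p$ there is a polynomial $q$ such that all multisets $X$ satisfy
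\[\ID^q_\rho(X)\le E^p_\rho(X)+\log n+O(1).\]
\item[(iii)] Statement (ii) holds, and for every $p$ a deterministic polynomial-time algorithm with tape $\rho$ finds, from $X$ and $n$, a program that witnesses the bound.
\item[(iv)] For every polynomial $p$ there is a probabilistic polynomial-time algorithm that, given $x,y\in\bits^m$ with $m\ge2$, outputs with probability at least $2/3$ an integer $z$ such that
\[C(x|y)-O(\log m)\le z\le C^p(x|y)+O(\log m).\]
\end{itemize}
For the blank tape, (i) implies (iv), and under the hardness hypothesis all four statements are equivalent. Without any hypothesis, (i)--(iii) hold for almost every $\rho$ if (iv) is true, and fail for almost every $\rho$ if (iv) is false.
\end{theorem}

\begin{pf}
Since $n\le N$, we have (iii)$\Rightarrow$(ii)$\Rightarrow$(i). To get an algorithm from (i), we pair a compressible string with each of many partners. Different partners need different conversion programs. These programs are then so numerous that one can be found by guessing.

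\begin{claim}\label{c.guess}
If (i) holds for the blank tape, or for a set of tapes of positive measure, then (iv) holds.
\end{claim}
\begin{pf}
Fix $p$. For $x,y\in\bits^m$, $0\le k\le m$ and $r\in\bits^k$ put
\[X_{x,r}=\{0yx,\;1yr0^{m-k}\}.\]
Suppose $C^p(x|y)\le k$. The first member yields the pair with the help of $r$, and the second with the help of a program for $x$ given $y$. Hence $E^{p'}_\rho(X_{x,r})\le k+O(1)$ for all $r$ and $\rho$, where the polynomial $p'$ depends only on $p$.

Let $\rho$ be blank or uniformly random, according to the assumption. There are only countably many choices of an integer polynomial and an integer constant in (i). So there are $q$, an integer $a$ and a rational $\mu>0$ such that, with $\eta=\lceil a\log m\rceil$,
\begin{equation}\label{eq.all}
\Pr_\rho[\ID^q_\rho(X_{x,r})\le k+\eta\text{ for all }r\in\bits^k]\ge\mu
\quad\text{whenever }C^p(x|y)\le k.
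\end{equation}

Fix $y$ and $k$. Say that $(c,\rho)$ {\em captures} $x$ if, for some $r\in\bits^k$, the program $c$ computes $X_{x,r}$ from both of its members within the time bound $q$. This can be tested in polynomial time: run $c$ on $0yx$, read off $r$, and run $c$ on the other member. For fixed $(c,\rho)$ the string $r$ determines $x$, so at most $2^k$ strings are captured.

Choose each program $c$ of length at most $k+\eta$ with probability $2^{-k-\eta-1}$, and let $\pi_k(x)$ be the probability that $(c,\rho)$ captures $x$. Then
\begin{equation}\label{eq.sum}
\sum_x\pi_k(x)\le2^k.
\end{equation}
For fixed $x$, different strings $r$ need different programs, because all the pairs $X_{x,r}$ contain $0yx$. So \eqref{eq.all} gives $\pi_k(x)\ge\mu2^{-\eta-1}$ whenever $C^p(x|y)\le k$. Call this bound $3\theta$. Note that $1/\theta=\poly(m)$.

By sampling, estimate $\pi_0(x),\ldots,\pi_m(x)$ so that with probability at least $2/3$ all errors are at most $\theta$. Output the least $z$ whose estimate is at least $2\theta$, or $z=m$ if there is none. Suppose the estimates are accurate. Then $z\le C^p(x|y)$. If $z<m$, then $\pi_z(x)\ge\theta$. By \eqref{eq.sum} at most $2^z/\theta$ strings have this property, and they can be listed from $y$ and $z$. Hence $C(x|y)\le z+O(\log m)$. For $z=m$ this inequality is trivial.
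\end{pf}

Call $\rho$ {\em good} if a polynomial-time algorithm with tape $\rho$ computes from $1^s$ a {\em pseudorandom list} $\Lambda_s$ of $s$-bit strings. This means that every circuit of size at most $s$, reading a prefix of its argument, has the same acceptance probability on $\Lambda_s$ as on uniform strings, up to $1/s$. Under the hardness hypothesis the blank tape is good \cite{IW}.

Almost every tape is good. Indeed, take for $\Lambda_s$ its first $s^4$ blocks of length $s$. By Hoeffding's inequality this list fails with probability at most $2^{s+2}\exp(-2s^2)$. Almost surely only finitely many lists fail, and the algorithm can store replacements for these.

It remains to prove (iii) from (iv) for a good tape $\rho$, which we now fix. From here on, algorithms have access to $\rho$ and, unless stated otherwise, are deterministic and run in polynomial time. A probabilistic polynomial-time procedure becomes a circuit in its coins once its input and a prefix of $\rho$ are wired in. Using a pseudorandom list, we can therefore {\em estimate} its acceptance probability within any fixed positive constant. If that probability is bounded away from zero, the list contains accepting coins. We nest such steps only a constant number of times.

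The plan is as follows. Claims~\ref{c.test}--\ref{c.sharp} enclose the multisets of interest in a decidable family in which each string lies in $O(2^k)$ members. Claim~\ref{c.label} labels this family with $2^k\poly(N)$ labels that can be decoded quickly. Claims~\ref{c.avoid}--\ref{c.color} reduce the number of labels to $O(n2^k)$.

\begin{claim}\label{c.test}
There are a constant $a$ and an algorithm $T_0(G,w)$ such that, for every circuit $G$ with $k$ inputs, $T_0(G,\cdot)$ accepts the whole range of $G$ and at most $2^k|G|^a$ strings in all.
\end{claim}
\begin{pf}
Reject strings whose length is not the output length of $G$. Let $y$ be the description of $G$, let $s=|y|$, and pad $w$ with zeros to a string $x$ of length $s$. If $w$ is in the range, then $C^p(x|y)\le k+O(1)$ for a fixed polynomial $p$. So, for a suitable constant $a'$, the algorithm of (iv) outputs $z\le k+a'\log s$ with probability at least $2/3$. Conversely, if this probability exceeds $1/3$, then $C(x|y)\le k+O(\log s)$, which holds for at most $2^ks^a$ strings. Estimate the probability with error less than $1/6$, and accept if the estimate is at least $1/2$.
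\end{pf}

\begin{claim}\label{c.list}
Let $F(H,v)$ be a circuit, where $H$ is a matrix with $\ell$ rows and $v\in\bits^\ell$. Suppose that $F$ accepts at most a fraction $\delta$ of its inputs, and that $F(H,Hw)=1$ for all $H$. Given $F$, $\delta$, a uniformly random $H$, and $Hw$, a probabilistic algorithm running in time $\poly(|F|,1/\delta)$ outputs a list that contains $w$ with probability at least $1-3\delta$.
\end{claim}
\begin{pf}
We use the Goldreich--Levin theorem \cite{GL}. Suppose that a probabilistic procedure predicts the inner product $h\cdot w$, for uniform $h$, with probability at least $1/2+\varepsilon$. Then with $\poly(|w|,1/\varepsilon,\log(1/\delta))$ steps and calls to it, one can produce a list that contains $w$ with probability at least $1-\delta$.

Let $h_1,\ldots,h_\ell$ be the rows of $H$. Let $M_i$ be the acceptance probability of $F$ when the first $i$ rows and bits are fixed to $h_1,h_1\cdot w,\ldots,h_i,h_i\cdot w$ and all others are uniform. Then $M_0\le\delta$ and $M_\ell=1$.

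The $i$th predictor, on input $h$, runs $F$ on the first $i-1$ given rows and bits, followed by the row $h$ with a random bit $b$, followed by random rows and bits. It answers $b$ if $F$ accepts and $1-b$ otherwise. For fixed $h$, let $\alpha$ and $\alpha'$ be the acceptance probabilities with the right and the wrong bit. The predictor is right with probability $1/2+\alpha-(\alpha+\alpha')/2$. Averaging over $h$, its advantage over $1/2$ is
\[\varepsilon_i=\mathbf{E}[M_i-M_{i-1}\mid h_1,\ldots,h_{i-1}].\]
Let $\tau$ be the first $i$ with $\varepsilon_i\ge\delta/\ell$, or $\ell+1$ if there is none. The event $i<\tau$ depends only on $h_1,\ldots,h_{i-1}$. Hence
\[\Pr[\tau=\ell+1]\le\mathbf{E}[M_{\tau-1}]
=M_0+\sum_{i=1}^{\ell}\mathbf{E}[\varepsilon_i\mathbf{1}_{i<\tau}]\le2\delta.\]
Apply the Goldreich--Levin algorithm to all $\ell$ predictors with $\varepsilon=\delta/\ell$, and join the lists.
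\end{pf}

The factor $|G|^a$ in Claim~\ref{c.test} would cost a logarithmic number of bits. We remove it by showing that, outside a small recognizable set, every string in the range can be inverted.

\begin{claim}\label{c.sharp}
There is an algorithm $T(G,w)$ such that, for every circuit $G$ with $k$ inputs, $T(G,\cdot)$ accepts the whole range of $G$ and at most $2^{k+1}$ strings in all.
\end{claim}
\begin{pf}
For an $\ell\times k$ matrix $H$ put $G_H(u)=(G(u),Hu)$. This circuit has size $\poly(|G|,\ell)$. So we can choose $\ell=O(\log|G|)$ with $2^\ell\ge100|G_H|^a$ for all $H$. Put $F_w(H,v)=T_0(G_H,(w,v))$, and let $\beta(w)$ be the fraction of inputs accepted by $F_w$. By Claim~\ref{c.test},
\[\sum_w\beta(w)\le2^k/100.\]
Estimate $\beta(w)$ within $0.02$, and accept $w$ if the estimate exceeds $0.05$. At most $2^k/3$ strings are accepted in this way.

Otherwise $\beta(w)<0.1$. Consider the following procedure. Choose $H$ at random, run Claim~\ref{c.list} on $F_w$ with $\delta=0.1$ for each of the $2^\ell$ possible values $v$, and search the lists for a preimage of $w$ under $G$. If $w=G(u)$, then $F_w(H,Hu)=1$ for all $H$, so the procedure succeeds with probability at least $0.7$. Run it on every member of a pseudorandom list, and accept if a preimage is found. At most $2^k$ further strings are accepted.
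\end{pf}

Now fix the polynomial $p$ of (iii), numbers $n$ and $m$, and $0\le k\le N$. Put $\Delta=2^{k+2}$. The algorithms below are given $n,m,k$.

\begin{claim}\label{c.label}
There are a family $\Y$ of multisets, containing every $X$ with $E^p_\rho(X)\le k$, and a labeling of $\Y$ by strings of length $\lambda$, where $k+2\le\lambda\le k+O(\log N)$, with the following properties.
\begin{itemize}
\item Each string lies in at most $\Delta$ members of $\Y$, and these have different labels.
\item An algorithm decides membership in $\Y$ and computes labels.
\item Given $x$ and a label, an algorithm finds the member of $\Y$ that contains $x$ and has this label, or reports that there is none.
\end{itemize}
\end{claim}
\begin{pf}
Encode the programs of length at most $k$ by strings of length $k+1$. For $x\in\bits^m$, let $G_x$ be the circuit that runs such a program on $\langle x,n\rangle$ for $p(N)$ steps. It returns the output if this has length $N$, and $0^N$ otherwise. Let $S_x$ be the set accepted by $T(G_x,\cdot)$. Then $|S_x|\le\Delta$.

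Put $\delta=2^{-\lceil\log n\rceil-4}$ and $\ell=\log(\Delta/\delta)$. For $\ell\times N$ matrices $H$, the circuit $F_x(H,v)=T(H\circ G_x,v)$ accepts at most a fraction $\delta$ of its inputs. A {\em seed} consists of $H$ and coins for the algorithm of Claim~\ref{c.list}. Given a seed, $x$ and $v$, the {\em decoder} runs that algorithm on $F_x,H,v$. It returns the first listed $Y\in S_x$ with $HY=v$, if there is one. A seed {\em works} for $X$ if the decoder returns $X$ from $x$ and $HX$ for every $x\in X$.

Suppose $E^p_\rho(X)\le k$ and $x\in X$. Then $X$ is in the range of $G_x$. For a random seed, $X$ is missing from the list with probability at most $3\delta$. Another member of $S_x$ has the same hash value with probability at most $\Delta2^{-\ell}=\delta$. So a random seed works with probability at least $1-4n\delta\ge3/4$. Whether a seed works for $X$ is decided by a circuit of size at most some $s=\poly(N)$, with $s$ independent of $X$. Hence some seed in $\Lambda_s$ works.

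Let $\Y$ consist of all multisets for which some seed in $\Lambda_s$ works. Label $X\in\Y$ by the index of the first such seed, followed by $HX$. Every member containing $x$ lies in $S_x$, and the decoder recovers it from $x$ and its label. For the last property, run the decoder and check that its output is in $\Y$, contains $x$, and has the given label.
\end{pf}

To shorten the labels we need random choices that succeed at exponentially many strings at once. A pseudorandom list does not directly provide these, and naming a member of the list would again cost $O(\log N)$ bits. We use the next claim instead.

\begin{claim}\label{c.avoid}
Given a circuit $Q$ with $L$ outputs, an algorithm finds $r\in\bits^L$ such that $\Pr[Q=r]\le2^{8-L}$ on uniform input.
\end{claim}
\begin{pf}
We may assume $L>8$. Let $A$ be a random affine map from $\bits^{L-5}$ to the inputs of $Q$, and put $\alpha(r)=\Pr_A[T(Q\circ A,r)=1]$. Suppose $\Pr[Q=r]>2^{8-L}$. The number of preimages of $r$ under $Q\circ A$ is a sum of pairwise independent indicators with mean greater than 8. Chebyshev's inequality gives $\alpha(r)\ge7/8$.

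By Claim~\ref{c.sharp}, the average of $\alpha$ is at most $1/16$. So $\alpha(r)\le1/4$ for at least three quarters of all $r$. Let $\tilde\alpha$ be an estimate of $\alpha$ within $1/8$. A second pseudorandom list then contains an $r$ with $\tilde\alpha(r)\le3/8$. This $r$ has $\alpha(r)\le1/2$ and is as required.
\end{pf}

\begin{claim}\label{c.bucket}
There are numbers $h$ and $d=O(N)$ with $2^hd\le16\Delta$, and a partition of $\Y$ into $2^h$ buckets, such that each string lies in at most $d$ members of each bucket. Algorithms compute the bucket of a member and list the members of a given bucket that contain a given string.
\end{claim}
\begin{pf}
Let $K$ be the least power of two with $K\ge N$. If $\Delta\le K$, take $h=0$ and $d=\Delta$. There are then only polynomially many labels, and all can be tried.

Otherwise take $2^h=\Delta/K$ and $d=16K$. Write each label as $uv$ with $|v|=h$. There are $\poly(N)$ possible strings $u$. Given shifts $r=(r_u)_u$ with $r_u\in\bits^h$, put a member with label $uv$ in bucket $v\oplus r_u$. The members of bucket $b$ that contain $x$ are found by trying the labels $u(b\oplus r_u)$. Call $r$ {\em bad} if some $x$ lies in $d$ members of one bucket. Let $L$ be the length of $r$. By Claim~\ref{c.avoid}, it suffices to construct a sampler that outputs each bad $r$ with probability greater than $2^{8-L}$.

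Call a label {\em used at $x$} if it belongs to a member that contains $x$. To {\em select} a label at $x$, draw $2^\lambda/\Delta$ uniform labels and take the first one used at $x$. If $g$ labels are used at $x$, where $1\le g\le\Delta$, then each of them is selected with probability
\[\frac{1-(1-g2^{-\lambda})^{2^\lambda/\Delta}}{g}\ge\frac{1-\exp(-g/\Delta)}{g}\ge\frac1{2\Delta}.\]
The sampler chooses $x\in\bits^m$ and $b\in\bits^h$ uniformly and makes $d$ independent selections at $x$. If they give labels $uv$ with $d$ distinct first parts, it sets $r_u=v\oplus b$ for these and chooses the other shifts uniformly. Otherwise it outputs zeros.

Let $r$ be bad, as witnessed by $x$, $b$ and $d$ labels. These labels have distinct first parts, since $u$ determines $v=b\oplus r_u$. They can be selected in $d!$ orders. Using $d!\ge(d/3)^d$, we see that the sampler outputs $r$ with probability at least
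\[2^{-m-h}\,\frac{d!}{(2\Delta)^d}\,2^{hd-L}
=2^{-m-h-L}\frac{d!}{(2K)^d}\ge2^{d-m-h-L}.\]
This exceeds $2^{8-L}$, because $d\ge16N$ and $m+h\le2N+2$.
\end{pf}

Within a bucket, the degrees are polynomial but there are still exponentially many multisets. The following claim replaces the greedy labeling of \cite{Vi17}.

\begin{claim}\label{c.color}
Suppose a given circuit lists the neighbors of each vertex of a graph $\Gamma$ on $\bits^N$ with degrees at most $D$, where $D\ge1$. There is a proper coloring of $\Gamma$ with $O(D)$ colors such that the color of a vertex can be computed in time polynomial in $D$ and the circuit size. The constant in $O(D)$ is absolute.
\end{claim}
\begin{pf}
We first reduce the degree to $O(\log D)$. We may assume that $D$ is a power of two and $2\le D\le2^N$. Let $b$ be the least power of two with $b\ge\log D$, and put
\[P=D/b,\qquad j=8b,\qquad R=N+9,\qquad J=R(j+1).\]
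A polynomial $f$ of degree less than $J$ over $GF(2^N)$ is described by $L=JN$ bits. The {\em class} of a vertex $v$ is given by the first $\log P$ bits of $f(v)$. A vertex is {\em crowded} if at least $j$ of its neighbors are in its class. Call $f$ {\em bad} if the subgraph induced by the crowded vertices has a component with more than $R(D^2+1)$ vertices.

In such a component we can choose $R$ {\em centers}, at mutual distance at least 3 in $\Gamma$, such that each after the first is at distance exactly 3 from an earlier one. Indeed, a ball of radius 2 has at most $D^2+1$ vertices. So the balls around the centers chosen so far do not cover the component, and by connectivity it has an uncovered vertex adjacent to a covered one. Take this vertex as the next center. The centers thus form a rooted tree whose edges are paths of length 3. For each center choose $j$ neighbors in its class. Together with the centers, these are $J$ distinct vertices.

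A sampler guesses such a configuration. It chooses the root uniformly and the shape of the tree with $2R$ random bits. It chooses three neighbor indices in $\{1,\ldots,D\}$ for each tree edge, and $j$ such indices for each center. If this does not produce $J$ distinct vertices, it outputs zeros. Otherwise it chooses values at these vertices uniformly, subject to each chosen neighbor having the class of its center, and outputs the interpolating polynomial.

Each set of $j$ neighbors can be guessed in $j!$ orders, and $j!/b^j\ge(8/3)^{8b}\ge D^8$. So each bad $f$ is output with probability at least
\[2^{-N}(4D^3)^{-R}\Bigl(\frac{j!}{D^j}\Bigr)^{R}P^{jR}\,2^{-L}
=2^{-N-L}\Bigl(\frac{j!}{4D^3b^j}\Bigr)^{R}\ge2^{R-N-L}>2^{8-L}.\]
Claim~\ref{c.avoid} therefore finds an $f$ that is not bad.

To color a crowded vertex, explore its component and color that component greedily, in lexicographic order, with $D+1$ reserved colors. Let $\Gamma'$ keep only the edges between uncrowded vertices of the same class. Its degrees are less than $j$. Suppose $\Gamma'$ is properly colored with $\gamma j$ colors. Give each uncrowded vertex the pair consisting of its class and its color in $\Gamma'$. This colors $\Gamma$ properly with at most $D+1+P\gamma j\le(2+8\gamma)D$ colors.

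Apply the reduction twice. It remains to color a graph with degree bound $d'=O(\log\log(4D))$ using $O(d')$ colors. We use the following result of distributed computing \cite{Lin}, \cite[Ch.~3]{BE}. A graph with degrees at most $d'$ and distinct $N$-bit vertex names can be colored deterministically with $d'+1$ colors in $O(d'^2+\log^*N)$ rounds of communication between neighbors, with polynomial-time local computation. To find the color of one vertex, simulate this algorithm on the ball of that radius. The logarithm of the size of the ball is
\[O\bigl((d'^2+\log^*N)\log d'\bigr)=O\bigl(d'^3+(\log^*N)^2\bigr)=O(\log D+\log N).\]
So the simulation takes polynomial time.
\end{pf}

We now prove (iii). Let $\Gamma$ join two distinct members of $\Y$ if they intersect and lie in the same bucket. All other $N$-bit strings are isolated vertices. By Claim~\ref{c.bucket}, the degrees are at most $nd$ and neighbors can be listed. Color $\Gamma$ by Claim~\ref{c.color}, and give each $X\in\Y$ the new label consisting of its bucket and its color. There are $2^h\cdot O(nd)=O(n2^k)$ new labels. Write each with exactly $k+\lceil\log n\rceil+c_0$ bits, for a suitable constant $c_0$.

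The program for $X$ is a fixed prefix followed by its new label. On input $\langle x,n\rangle$ it obtains $m$ from $x$, and $k$ from the length of the label. It lists the members of the named bucket that contain $x$, computes their colors, and outputs the one with the named color. This member is unique, because the listed members are pairwise adjacent. All constructions above are deterministic, so the same program outputs $X$ from every $x\in X$ in time $\poly(N)$.

To find a program for a given $X$, use the least $k\le N$ for which $X\in\Y$. This $k$ is at most $E^p_\rho(X)$. If there is no such $k$, then $E^p_\rho(X)>N$, and the program that prints $X$ literally is short enough.
\end{pf}

\begin{example}\rm
The term $\log n$ in (ii) is necessary. Here is a variant of the intersecting families of \cite{Vi17} that works for all $n\ge2$ and $k\ge0$. Let $a_{ij}=a_{ji}$ encode the two-element subset $\{i,j\}$ of $\{1,\ldots,n\}$. Let $b_{iu}$ encode $i$ and $u\in\bits^k$. Use a flag bit and padding to make these strings distinct and equally long. The $n2^k$ sets
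\[X_{iu}=\{a_{ij}:j\ne i\}\cup\{b_{iu}\}\]
have $n$ members each and satisfy $E^p_\rho(X_{iu})\le k+O(1)$ for a fixed polynomial $p$. Any two intersect, so they need different programs. Hence one of them has $\ID_\rho(X_{iu})\ge k+\log n-1$, even without a time bound.
\end{example}

\begin{corollary}
If $\mathrm{P}=\mathrm{NP}$, then (iii) holds for the blank tape.
\end{corollary}
\begin{pf}
If $\mathrm{P}=\mathrm{NP}$, then $\min\{m,C^p(x|y)\}$ is computable in polynomial time, which gives (iv). The polynomial hierarchy also collapses to P. So the first truth table of length $2^m$ with maximal circuit complexity can be found in time $2^{O(m)}$, which gives the hardness hypothesis.
\end{pf}

\begin{corollary}
Assume the hardness hypothesis and (i) for the blank tape. For every polynomial $p$ there is a deterministic polynomial-time compressor that, given $x,y\in\bits^m$, outputs a program of length at most $C^p(x|y)+O(1)$ that computes $x$ from $y$ in polynomial time.
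\end{corollary}
\begin{pf}
The pair $X=\{0y0^m,1yx\}$ has $E^{p'}(X)\le C^p(x|y)+O(1)$ for a polynomial $p'$. Apply (iii) to it, and add a fixed prefix that forms $0y0^m$ from $y$ and extracts $x$ from $X$.
\end{pf}

\section{One-Way Functions and the Sum}\label{s.owf}

An {\em ensemble} is a probabilistic polynomial-time algorithm that on input $1^m$ outputs a multiset of $n(m)$ strings of length $m$, where $n(m)$ is computable in time $\poly(m)$. A polynomial-time function is {\em infinitely-often one-way} if no probabilistic polynomial-time algorithm inverts it, on uniform inputs, with inverse polynomial probability at all large lengths. In the next theorem, probabilities are over $X$ from the ensemble and an independent uniform tape $\rho$. Note that $E(X)$ in (b) has no time bound.

\begin{theorem}\label{t.owf}
The following are equivalent.
\begin{itemize}
\item[(a)] Infinitely-often one-way functions do not exist.
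\item[(b)] For every ensemble and constant $d$ there is a polynomial $q$ such that, for all large $m$, with probability at least $1-m^{-d}$,
\[\ID^q_\rho(X)\le E(X)+O(\log m).\]
\item[(c)] For every ensemble of pairs and polynomial $p$ there is a polynomial $q$ such that, for all large $m$, with probability at least $1/2$,
\[\ID^q_\rho(X)\le E^p(X)+O(\log m).\]
\end{itemize}
\end{theorem}

\begin{pf}
Assume (a). By Impagliazzo and Luby \cite{IL} (see also \cite{HILNO}), for every polynomial-time family $f_m$ and inverse polynomial $\delta$ there is a probabilistic polynomial-time inverter $I$ with the following property. For all large $m$ and uniform $u$, the pairs $(u,f_m(u))$ and $(I(1^m,f_m(u)),f_m(u))$ have statistical distance at most $\delta$.

Let $L$ be the least power of two with $L\ge2N$. Let $\delta$ be the largest power of $1/2$ with $2n(3L+1)\delta\le m^{-d}$. The function $f_m$ uses its input as coins. It samples $X$ and picks $x\in X$ so that each member has probability at least $1/(2n)$. It then picks a uniform $\ell\in\{1,\ldots,L\}$ and a uniform $\ell\times N$ matrix $H$, and outputs $(x,\ell,H,HX)$.

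Put $\ell(X)=E(X)+2\log(1/\delta)$, which is at most $L$ for large $m$. Let $P(X|x)$ be the conditional probability of $X$ given $x$. For each $x$ and $j$, fewer than $2^{j+1}$ multisets containing $x$ have $E(X)=j$. Therefore
\[\Pr[P(X|x)<\delta2^{-E(X)}]\le2L\delta.\]
Fix $X$ and $x$ outside this event and let $\ell=\ell(X)$. The other multisets with hash value $HX$ have expected total conditional probability at most $2^{-\ell}$. So a uniformly random preimage under $f_m$ gives a wrong multiset with probability at most $2^{-\ell}/P(X|x)\le\delta$.

The event $\ell=\ell(X)$ has probability $1/L$ and is independent of $(X,x)$. Conditional on it, $I$ therefore gives a wrong multiset with probability at most $(2L+1)\delta+L\delta$. Read $H$ and the coins of $I$ from $\rho$. The probability that $I$ errs for some $x\in X$ is at most $2n(3L+1)\delta\le m^{-d}$. Otherwise a fixed prefix followed by $HX$ computes $X$ from every member in polynomial time. This proves (b).

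Statement (b) implies (c), since $E(X)\le E^p(X)$. For the remaining implication, let $G$ be a polynomial-time map from $k$ bits to $3k$ bits. For independent uniform $u,r\in\bits^k$ put
\begin{equation}\label{eq.pair}
X=\{0G(u),\;1r0^{2k}\}.
\end{equation}
Then $E^p(X)\le k+O(1)$ for a fixed polynomial $p$.

\begin{claim}\label{c.prg}
For each polynomial $q$ there is a probabilistic algorithm that, given $k$ and $0\le\eta\le k$, runs in time $2^\eta\poly(k)$ and has the following property. If $\Pr[\ID^q_\rho(X)\le k+\eta]\ge1/2$, then it distinguishes $G(u)$ from a uniform string with advantage at least $1/4-2^{1-k}$. This holds both for a uniform tape and for the blank tape.
\end{claim}
\begin{pf}
Define capturing as in Claim~\ref{c.guess}, now for the pairs $\{0x,1r0^{2k}\}$. Make $2^{\eta+1}$ independent choices of $(c,\rho)$, and accept $x$ if one of them captures it. By \eqref{eq.sum}, a uniform $x$ is accepted with probability at most $2^{\eta+1}2^{k-3k}\le2^{1-k}$.

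Let $\varphi(u)=\Pr_{r,\rho}[\ID^q_\rho(X)\le k+\eta]$. Different strings $r$ need different programs, so one choice captures $G(u)$ with probability at least $\varphi(u)2^{-\eta-1}$. Hence $G(u)$ is accepted with probability at least $1-\exp(-\varphi(u))\ge\varphi(u)/2$. The average over $u$ is at least $1/4$.
\end{pf}

If (a) fails, then by \cite{HILL} there is a $G$ as above that no probabilistic polynomial-time algorithm distinguishes from uniform with advantage $1/5$ for all large $k$. Statement (c), applied to \eqref{eq.pair} at the lengths $m=3k+1$, and Claim~\ref{c.prg} with $\eta=O(\log k)$ would give such an algorithm. So (c) fails.
\end{pf}

The trivial upper bound is the sum. For every $p$ there is a $q$ with
\begin{equation}\label{eq.triv}
\ID^q(X)\le\sum_{x\in X}C^p(X|x,n)+O(n\log N).
\end{equation}
Indeed, concatenate the one-way programs. Tag each with a prime of $O(\log N)$ bits and a residue that distinguish its input from the other strings in $X$. The last two results give settings in which this is nearly optimal.

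\begin{corollary}
Let $0<\varepsilon<\alpha\le1$. Let $G$ be a polynomial-time map from $k$ to $3k$ bits such that every uniform probabilistic algorithm running in time $2^{\alpha k}$ has distinguishing advantage less than $1/5$ for all large $k$. Then for every polynomial $q$ and all large $k$, the pair \eqref{eq.pair} satisfies
\[\ID^q(X)>(1+\alpha-\varepsilon)k\]
with probability greater than $1/2$, although $E^p(X)\le k+O(1)$.
\end{corollary}
\begin{pf}
Apply Claim~\ref{c.prg} with $\eta=\lceil\alpha'k\rceil$ for a rational $\alpha'$ strictly between $\alpha-\varepsilon$ and $\alpha$.
\end{pf}

\begin{theorem}
Let $2\le n\le2^{k-1}$, and give $U$ oracle access to a uniformly random function $G:\bits^k\to\bits^{nk}$. Choose distinct $u_1,\ldots,u_n\in\bits^k$ uniformly, and put $w_i=G(u_i)$. Let $x_i$ consist of $i$, in a fixed-length code, followed by all $w_l$ with $l\ne i$. Then $X=\{x_1,\ldots,x_n\}$ satisfies $E^p(X)\le k+O(1)$ for a fixed polynomial $p$. For all $t,j\ge1$, with probability at least $1-2^{2-j}$,
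\[\ID^t(X)>n\bigl(k-\log(2nt)\bigr)-j.\]
\end{theorem}
\begin{pf}
From $x_i$ and $u_i$, one query gives $X$. For the lower bound, fix a program and run it on $x_1,\ldots,x_n$ in turn, for $t$ steps each. Until run $i$ queries $u_i$, it is independent of $w_i$. Since $X$ determines $w_i$, the probability that some run $i$ outputs $X$ without querying $u_i$ is at most $n2^{-nk}$.

In every other successful case, all the $u_i$ are queried. There are at most $(nt)^n$ choices of the positions $t_1,\ldots,t_n$ at which they first occur in the combined sequence of queries. Fix one choice. View $G$ as an independent random function $G'$ overwritten by $w_i$ at $u_i$. Simulate the runs, answering query number $t_i$ and its later repetitions by $w_i$, and all other queries by $G'$. The simulation depends only on $G'$ and $w_1,\ldots,w_n$, which are independent of $u_1,\ldots,u_n$. If the positions are right, it reproduces the real runs, so its query number $t_i$ equals $u_i$ for every $i$. This has probability at most $(2^k-n)^{-n}\le2^{-n(k-1)}$.

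So a fixed program succeeds with probability at most $2(2nt)^n2^{-nk}$. Summing over all programs of length at most $n(k-\log(2nt))-j$ gives the result.
\end{pf}

For example, take $n=k$ and any polynomial time bound. Relative to this oracle, the distance is at least $(1-o(1))k^2$ with high probability. This matches the sum \eqref{eq.triv} to first order, while the maximum is at most $k+O(1)$.

\end{document}
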